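# The message complexity of epidemic dissemination with free but unreliable calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dissemination of a $b$-bit rumor among $n$ processes in the generalized random phone call model of Mercier, Hayez and Matos, where calls are optional and free and only messages are counted. Their pull algorithm uses $O(\ln n)$ rounds and $n-1$ messages, even when calls fail. Fewer messages may suffice, because a process can also learn from the calls it receives. We assume that each process places a bounded number of calls per round, that calls reveal no addresses, and that calls fail independently and silently with a constant probability $0<\delta<1$.

Our main result is that every algorithm sending at most $m$ messages, of any length, needs $\Omega(\ln n+b\ln n/\ln(b+m+\ln n))$ rounds, provided $b,m\le n^c$ for a small constant $c>0$. An algorithm with success probability $1-o(1)$ matches this bound when $b$ is also at most polynomial in $m+\ln n$. Dissemination in $O(\ln n)$ rounds therefore takes no messages for $b=O(\ln\ln n)$, and $2^{\Theta(b)}$ messages for $b$ between $\omega(\ln\ln n)$ and $O(\ln n)$. For $b=\omega(\ln n)$ it takes $n-o(n)$ messages. We also deduce that anonymous push gossip with lossy constant-size messages takes $\Theta(\ln^2 n/\ln\ln n)$ rounds to spread $\Theta(\ln n)$ bits.

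## 1 Introduction

We consider a source that must convey a rumor of $b$ bits to all $n$ processes of a complete network by calling random peers. Epidemic algorithms for this task go back to Demers et al. [1], and their cost is usually measured in rounds and messages. We ask how few messages are needed when establishing a call costs nothing.

**Counting messages.** Karp et al. [2] spread a rumor in $O(\ln n)$ rounds with $O(n\ln\ln n)$ messages. Fraigniaud and Giakkoupis [3] counted bits, and proved a lower bound of $\Omega(n(b+\ln\ln n))$ for address-oblivious algorithms running in $O(\ln n)$ rounds. Mercier, Hayez and Matos [4] then let each process decide whether to call and whether to answer. In their regular pull algorithm only uninformed processes call. It needs $O(\ln n)$ rounds and $n-1$ messages, even if each call fails with constant probability. They conclude that its message complexity is optimal and, using [3], that its bit complexity is optimal for $b=\omega(\ln\ln n)$.

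**Learning from calls.** Neither optimality argument accounts for what a process can infer from optional calls. For example, let the source start calling if and only if its bit is 1, and let every process that has been called start calling too. This spreads one bit in $O(\ln n)$ rounds without any message. A lower bound on messages must therefore limit the information carried by the calls themselves.

**Pipelining.** Repeating this example spreads $b$ bits in $O(b\ln n)$ rounds, while elementary arguments give a lower bound of only $\Omega(b+\ln n)$. The question is whether the epidemics of different bits can overlap in time. The same question arises in anonymous gossip with constant-size messages, where a message is too short to say which part of the rumor it carries.

### 1.1 Our contributions

**The model.** We use the model of [4] with its stochastic failures. Fix constants $f\ge1$ and $0<\delta<1$, and let $p=1-\delta$. Rounds are synchronous and numbered by a common clock. In each round, each process places at most $f$ calls to independent uniformly random processes, possibly itself. Each call fails independently with probability $\delta$.

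A call is either an empty *request* or a *push* carrying a message. A callee sees the number of requests and the multiset of messages that reach it, and it may answer any of the requests with a message in the same round. Messages are arbitrary strings. A second kind of empty call, such as an empty push, can be simulated by doubling the number of rounds.

We make two points explicit. Calls reveal no addresses, and failures are *silent*: a caller cannot distinguish a failed call from an unanswered one. Processes know all the parameters. Our lower bounds also allow them to know their own addresses and to share random bits.

A *$(T,m)$-algorithm* is one for which, for every rumor, with probability at least $2/3$, at most $m$ messages are sent and every process outputs the rumor after $T$ rounds. Asymptotic notation refers to $n\to\infty$ and may hide dependence on $f$ and $\delta$. We set $c=10^{-4}$ and make no attempt to optimize it.

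**A lower bound for all algorithms.** We prove that for $1\le b\le n^c$ and $0\le m\le n^c$, every $(T,m)$-algorithm satisfies
$$T=\Omega\left(\ln n+\frac{b\ln n}{\ln(b+m+\ln n)}\right).$$
The number of requests is limited only by $f$, and there is no restriction on memory or computation.

**A matching algorithm.** If in addition $b\le(m+\ln n)^{O(1)}$, we attain this bound with success probability $1-o(1)$. Together with a counting argument for long rumors, this gives the following message complexity for $O(\ln n)$ rounds.

| Rumor size $b$ | Messages |
|---|---|
| $O(\ln\ln n)$ | $0$ |
| $\omega(\ln\ln n)$ and $O(\ln n)$ | $2^{\Theta(b)}$ |
| $\omega(\ln n)$ | $n-o(n)$ |

In the middle row, the constant in the exponent depends on the constant in the number of rounds. The $n-1$ messages of [4] can thus be reduced to $n^{o(1)}$ for $b=o(\ln n)$, and are asymptotically optimal for $b=\omega(\ln n)$. Our algorithm tolerates failed calls, but we do not claim that it tolerates the adversarial crashes also treated in [4].

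**Lossy gossip cannot be pipelined.** For $m=0$ and polylogarithmic $b$, the optimal number of rounds is $\Theta(\ln n+b\ln n/\ln\ln n)$. The same holds for anonymous push gossip with any number of lossy constant-size messages. The best algorithm gains only a factor of order $\ln\ln n$ over sending the bits one at a time.

Section 2 reviews related work. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 derives the consequences above.

## 2 Related work

Most analyses of rumor spreading call a process informed once it has received a copy of the rumor. This includes work on failing calls [5] and on direct addressing [6]. Recent work on gossip with small messages in general graphs [7] allows messages of polylogarithmic size. These results do not limit what optional empty calls can convey.

The closest model is the anonymous push model of Feinerman, Haeupler and Korman [8], who broadcast one bit through noisy one-bit messages in logarithmic time. Fraigniaud and Natale [9] extended this to a constant number of values. Boczkowski et al. [10] proved strong lower bounds for a noisy pull model. There every observation is noisy, whereas here noise never creates a call and one bit spreads quickly. Timing is a classical carrier of information [11], and with reliable beeps on a network of diameter $D$, a $b$-bit message can be pipelined in $O(D+b)$ rounds [12]. We know of no earlier lower bound beyond $\Omega(b+\ln n)$ for lossy empty calls or lossy constant-size pushes.

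We borrow several ideas. The synchronized copying phases of our algorithm follow [8]. Encoding bits in the itinerary of a chaotic map comes from symbolic dynamics, and was used for communication by Hayes, Grebogi and Ott [13]. In the lower bound, hiding a small drift in the noise resembles asymptotic coupling [14]. Our checkpoints are chosen by Gaussian elimination with pivoting, as in adaptive cross approximation [15]. We count them by a volume argument in the spirit of data-rate theorems in control [16].

## 3 Free calls carry few bits when they can fail

The proof rests on four observations. First, a typical process only learns the approximate number of requests in the rounds that have many of them. Second, small changes in the numbers of requests propagate almost linearly. Third, failures mask a small Gaussian perturbation added in every round, so an exact reading of one of these numbers is worth only $O(\ln(T+m+\ln n))$ bits on average. Fourth, $O(T/\ln n)$ readings suffice to predict all the other numbers accurately enough.

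Fix a $(T,m)$-algorithm with $b,m\le n^c$. We may assume $1\le T\le b\ln n$. Let the rumor $M$ be uniform, and fix the coins of the processes so that the success probability is still at least $2/3$. Set
$$\Lambda=\lceil (T+m)\ln^2n\rceil,\quad \theta=\Lambda^{-20},\quad \varepsilon=\Lambda^{-17},\quad H=\Lambda^{10},\quad L=n^{1/10},\quad R=n^{1/50}.$$
Throughout, $n$ is large. We freely use $T\ln n=o(\Lambda)$, $m=o(\Lambda)$ and $\Lambda\le n^{1/5000}$.

The first lemma is where we use $\delta>0$.

**Lemma 3.1.** *For integers $a,a'\ge0$ and $j$, the total variation distance between $\mathrm{Bin}(a,p)+j$ and $\mathrm{Bin}(a',p)$ is*
$$O\left(\frac{|j-p(a'-a)|+\sqrt{|a'-a|}}{\sqrt{\min(a,a')+1}}\right).$$

*Proof.* By unimodality, the distance between $\mathrm{Bin}(a,p)$ and its shift by 1 equals its largest point probability, which is $O(1/\sqrt{a+1})$. Write the larger binomial as the smaller one plus an independent $\mathrm{Bin}(|a'-a|,p)$, and condition on the latter. Its mean absolute deviation is at most $\sqrt{|a'-a|}$. ∎

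**Histories and tests.** We call a successful request a *ball*. The *history* of a process is the vector $h$ of the numbers of balls it has received in each round. A process is *ordinary* if it is not the source and has received no message. The behavior of an ordinary process is a function of its history.

A *test* is a function $\psi(v,h)\in[0,f]$ of a process and a history of a given length. For each round $t$ we use three tests describing an ordinary process: its number $a_t(v,h)$ of requests, the indicator that it pushes a message, and the indicator that it answers a request. We set these tests to zero at the source, so they do not depend on $M$. Let $\Psi$ be the set of these $3T$ tests.

For a vector $w$ with entries in $[0,3fn]$, let
$$F_\psi(w)=n\,\mathbb E\,\psi(v,h),$$
where $v$ is uniform and the $h_s$ are independent Poisson variables with means $w_s/n$.

**Lemma 3.2.** *For every test, $F=F_\psi$ has the following properties at $w$.*

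(a) *$|\partial_sF|\le f$, $\ \partial_sF\ge-F/n$, and $|\partial_s\partial_{s'}F|\le 2f/n$.*

(b) *$w_s\partial_sF\le F\ln n+1$.*

(c) *$\sum_s w_s(\partial_sF)^2\le fF$.*

(d) *If $|d_s|\le w_s$ for all $s$ and $\chi=\sum_{w_s>0} d_s^2/w_s\le n$, then*
$$\Big|F(w+d)-F(w)-\sum_sd_s\partial_sF(w)\Big|\le\chi\sqrt{fF(w)/n}.$$

*Proof.* Let $\mathbf 1_s$ be the $s$th unit vector. Differentiating the Poisson law gives
$$\partial_sF=\mathbb E[\psi(v,h+\mathbf 1_s)-\psi(v,h)],\qquad w_s\partial_sF=n\,\mathbb E[\psi\cdot(h_s-w_s/n)].$$
The first identity gives (a). The second gives (b), because $\mathbb E[h_s;\,h_s>\ln n]=n^{-\omega(1)}$. It also gives (c), by Bessel's inequality for the orthonormal variables $(h_s-w_s/n)/\sqrt{w_s/n}$ and the bound $\mathbb E\psi^2\le fF/n$.

For (d), the likelihood ratio of $w+d$ to $w$ is $Y=\prod_s(1+d_s/w_s)^{h_s}e^{-d_s/n}$. Let $Y_1=\sum_s(d_s/w_s)(h_s-w_s/n)$. Then $\mathbb EY^2=e^{\chi/n}$ and $\mathbb E[YY_1]=\mathbb EY_1^2=\chi/n$. Hence
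$$\mathbb E(Y-1-Y_1)^2=e^{\chi/n}-1-\chi/n\le(\chi/n)^2.$$
Apply the Cauchy–Schwarz inequality to $n\,\mathbb E[\psi\cdot(Y-1-Y_1)]$. ∎

**Lists and corrections.** For each round, draw an infinite list of independent uniform processes. Given $w\in\{0,\dots,2fn\}^t$, send the balls of round $s$ to the first $w_s$ entries of its list. Let $h_v=h_v(w)$ be the resulting histories.

A vector $d$ is *admissible* if its entries are multiples of $1/n$ and $|d_s|\le2\varepsilon w_s$. The *correction by $d$* acts on each round $s$ as follows. If $d_s<0$, it deletes each ball independently with probability $|d_s|/w_s$. If $d_s>0$, it gives each process an independent Poisson number of new balls, with mean $d_s/n$.

Write $h_v^*$ for the corrected histories, and call a process *touched* if it loses or gains a ball. For a test $\psi$, put
$$U=\sum_{v\text{ touched}}\big(\psi(v,h_v)+\psi(v,h_v^*)\big),\qquad J=\sum_v\big(\psi(v,h_v^*)-\psi(v,h_v)\big).$$

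**Lemma 3.3.** *With probability $1-o(1)$ the lists are* regular, *meaning that the following hold for all $t\le T$, all $w$, all admissible $d$ and all $\psi\in\Psi$ of the corresponding length. Here $F=F_\psi(w)$, and probabilities and expectations refer only to the correction.*

(a) *$|\sum_v\psi(v,h_v)-F|\le\Lambda\sqrt{F+1}$.*

(b) *Each process is touched with probability at most $\varepsilon\Lambda$.*

(c) *$\mathbb EU=O(\varepsilon\Lambda^2(F+1))$ and $\mathbb E|J-F_\psi(w+d)+F|=O(\Lambda\sqrt{\varepsilon(F+1)})$.*

*Proof.* For a fixed test and independent Poisson histories, Bernstein's inequality bounds the probability that (a) fails by $e^{-\Omega(\Lambda)}$. Conditioning on the ball counts $w$ multiplies probabilities by at most $(e\sqrt{2fn})^T$ (see [17, Chapter 5] or [9, Lemma 2]). Since $T\ln n=o(\Lambda)$, we obtain (a) simultaneously for any fixed family of $e^{O(T\ln n)}$ pairs of a test and a count vector.

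With probability $1-o(1)$, all entries of all the histories $h_v(w)$ are at most $\ln n$. A process with such a history is touched with probability at most $2\varepsilon T(\ln n+2f)\le\varepsilon\Lambda$. This proves (b).

For (c), define
$$\psi_0(v,h)=\mathbb P(\text{touched}\mid h)\,\psi(v,h),\qquad \psi_1(v,h)=\mathbb E[\mathbf 1_{\text{touched}}\,\psi(v,h^*)\mid h],$$
and set both to zero if an entry of $h$ exceeds $\ln n$. The functions $\psi_i/(\varepsilon\Lambda)$ are tests. We include them in the family for every choice of $\psi,w,d$.

The correction turns the Poisson law for $w$ into the Poisson law for $w+d$. On histories with entries at most $\ln n$, their likelihood ratio is $1+O(\varepsilon T\ln n)$. Therefore
$$F_{\psi_1}(w)-F_{\psi_0}(w)=F_\psi(w+d)-F\pm n^{-\omega(1)}=O(\varepsilon\Lambda(F+1)).$$
Also $F_{\psi_0}(w)\le\varepsilon\Lambda F$. By (a) for the new tests, $\sum_v\psi_i(v,h_v)$ is within $O(\varepsilon\Lambda^2\sqrt{F+1})$ of $F_{\psi_i}(w)$. Finally, $\mathbb EU=\sum_v(\psi_0+\psi_1)$ and $\mathbb EJ=\sum_v(\psi_1-\psi_0)$, and independence across processes gives $\operatorname{Var}J\le f\,\mathbb EU$. Both estimates follow. ∎

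**The skeleton.** We now define an auxiliary process. It runs a simulated execution of the algorithm on the rumor $M$, called the *core*, with $W_t$ balls in round $t$. It also computes real perturbations $d_t$ and occasionally publishes some data. We will show that correcting the core by these perturbations nearly reproduces a real execution.

The skeleton uses independent standard Gaussians $\gamma_1,\dots,\gamma_T$. Its remaining randomness, denoted $\Xi$, consists of the lists, a sequence of independent Bernoulli($p$) variables for each round, and the choices used to route messages. A quantity is *public* if it can be computed from $\Xi$ and the data published so far, without $M$ or $\gamma$.

**Definition 3.4.** For a dummy round 0, set $\ell_0=V_0=X_0=\hat X_0=g_0(0)=1$ and $x_0=d_0=0$. Sums over earlier rounds include round 0 unless stated otherwise. Each round $t\ge1$ has five steps.

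1. *Linearize.* For $1\le s<t$, let $\hat w_s=W_s$ if $s$ was declared large, and $\hat w_s=0$ otherwise. With $\Phi_t=F_{a_t}$, set
$$K(0,t)=p\,\Phi_t(\hat w)+1,\qquad K(s,t)=p\,\partial_s\Phi_t(\hat w)\quad(1\le s<t),$$
but replace values in $[-n^{-4/5},0)$ by 0. Let $\hat S_t=\sum_{s<t}K(s,t)\hat X_s$. Declare $t$ *large* if $\hat S_t\ge L$, and *small* otherwise.

2. *Choose a scale.* Let $A_t$ be the number of requests placed in round $t$ of the core. Set $\bar A_t=\lfloor\hat S_t/p\rfloor$ if $t$ is large, and $\bar A_t=A_t$ if $t$ is small. Let $\ell_t$ be the largest power of two not exceeding $p\bar A_t+1$. A small round is *light* if $\ell_t<\Lambda^8$, and *heavy* otherwise.

3. *Perturb.* Set $g_t(t)=1$. For $u<t$, set
$$\kappa_u(t)=\sum_{u\le s<t}K(s,t)g_u(s),\qquad g_u(t)=\begin{cases}\kappa_u(t)&\text{if $t$ is small and }\ell_u\kappa_u(t)\ge H,\\0&\text{otherwise.}\end{cases}$$
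Let $d_t=\sum_{u\le t}x_ug_u(t)$, where
$$x_t=\theta\sqrt{\ell_t}\,\gamma_t+\begin{cases}0&\text{if $t$ is small,}\\p(A_t-\bar A_t)+\sum_{s<t}K(s,t)d_s&\text{if $t$ is large.}\end{cases}$$

4. *Run the core.* Let $W_t$ be the sum of the first $\bar A_t$ Bernoulli variables of the round, and send balls to the first $W_t$ entries of its list. Route pushes as in the model. Deliver the answers to the authors of a uniform sample, without replacement, of the $A_t$ requests. Any surplus answers count as sent and are dropped. Set $V_t=W_t$ if $t$ is small, and $V_t=0$ if $t$ is large. Let $X_t=V_t+d_t$.

5. *Estimate.* Compute a public estimate $\hat X_t$ by the checkpoint rule below.

The profile $g_u$ describes how a perturbation made in round $u$ spreads through later small rounds. We cut it where it corresponds to fewer than $H$ balls, since such a small population may die out.

To state the checkpoint rule, we write $X_t$ as a linear form. Let
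$$S_t=\sum_{s<t}K(s,t)V_s,\qquad D_t=pA_t-S_t.$$
Define numbers $\alpha_u$ by the triangular system $V_t=\sum_{u\le t}\alpha_ug_u(t)$. Then $\alpha_0=1$, and $\alpha_u=0$ for large $u$. Set
$$y_t=\theta\sqrt{\ell_t}\,\gamma_t+\begin{cases}\alpha_t&\text{if $t$ is small,}\\D_t&\text{if $t$ is large,}\end{cases}\qquad\qquad\beta_t=y_t/\sqrt{\ell_t}.$$
The definitions give
$$X_t=g_0(t)+\sum_{u\le t\text{ small}}y_ug_u(t)+\sum_{u\le t\text{ large}}X_ug_u(t)\qquad\text{for all }t,\tag{1}$$
$$X_t=y_t-p\bar A_t+\sum_{s<t}K(s,t)X_s\qquad\text{for large }t.\tag{2}$$
Treat the $y_u$ as formal variables, and use (1) for small rounds and (2) for large rounds. This yields
$$X_t=X_t^0+\langle z_t,\beta\rangle,$$
where $z_t\in\mathbb R^T$ is supported on $\{1,\dots,t\}$.

The matrix $K$ and the set of large rounds are public. So are $g_0$ and, for large $u$, the quantities $\bar A_u,W_u,\ell_u,g_u$. For small $u$, the profile $g_u$ depends only on public data and $\ell_u$. Hence $X_t^0$ is public, and $z_t(u)$ is public once $\ell_u$ has been published.

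**The checkpoint rule.** Suppose the earlier *checkpoints* are $t_1,\dots,t_k$, with *pivot columns* $u_1,\dots,u_k$. Choose the unique coefficients $\mu_j$ for which $\rho_t=z_t-\sum_j\mu_jz_{t_j}$ vanishes on the pivot columns, and let
$$\tilde X_t=X_t^0+\sum_j\mu_j(X_{t_j}-X_{t_j}^0).$$
Then
$$X_t-\tilde X_t=\langle\rho_t,\beta\rangle.\tag{3}$$
If $\|\rho_t\|_\infty\le R\sqrt{\ell_t}$, set $\hat X_t=\tilde X_t$. Otherwise $t$ becomes checkpoint $k+1$. Its pivot column is the first $u$ maximizing $|\rho_t(u)|$, and its *pivot* is $\pi_{k+1}=|\rho_t(u)|$. We publish $(t,u,\ell_u,X_t)$ and set $\hat X_t=X_t$.

This is Gaussian elimination, so
$$\big|\det\big(z_{t_i}(u_j)\big)_{i,j\le k}\big|=\pi_1\cdots\pi_k>0.\tag{4}$$
In particular, the $\mu_j$ are well defined. They are public, as are the predictions $\tilde X_t$ and the pivots. Note that the core depends on $\gamma$ only through the published data.

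After round $T$, extend $\hat w$ to all $T$ rounds. The *public guess* $\hat M$ is the most frequent output of the non-source processes when they are given the histories $h_v(\hat w)$ and no messages, with ties broken in a fixed way.

A run is *good up to $t$* if the lists are regular, the core sends at most $m$ messages before round $t$, and
$$|\gamma_u|\le\Lambda,\qquad|W_u-p\bar A_u|\le\Lambda\sqrt{\bar A_u}\qquad(1\le u\le t).\tag{5}$$
It is *good* if it is good up to $T$. By Chebyshev's inequality, (5) fails with probability $O(T/\Lambda^2)=o(1)$.

Write $F_t=\Phi_t(W_1,\dots,W_{t-1})$. For small $t$ and $u<t$, write $\lambda_u(t)=\kappa_u(t)-g_u(t)$ for the part of the profile that was cut.

**Lemma 3.5.** *The following hold in a run that is good up to $t$.*

(a) *$A_t+1=\Theta(\ell_t)$, $\ |A_t-\bar A_t|\le\varepsilon\Lambda\ell_t$, $\ \bar A_t\le2fn$, and $F_t=O(\ell_t+\Lambda^2)$. If $t$ is large, then $\ell_t\ge L/2$. If $t$ is small, then $\ell_t\le2L$, $\ W_t\le3L$, all $K(s,t)$ are nonnegative, and $0\le\lambda_u(t)\le H/\ell_u$.*

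(b) *$|D_t|\le\Lambda^3\sqrt{\ell_t}$. If $t$ is small, then $|W_t-S_t|\le\Lambda^3\sqrt{\ell_t}$. If $t$ is not light, then $W_t\ge\ell_t/2$ and $\sum_{1\le s<t}K(s,t)^2\ell_s=O(\ell_t)$.*

(c) *$|x_t|\le\theta\Lambda\ell_t$ and $|d_t|\le\varepsilon\ell_t$. If $t$ is large, then $|d_t|\le L^{1/4}\sqrt{\ell_t}$. For $u<t$, we have $g_u(t)=0$ unless $t$ is heavy, and $\ell_ug_u(t)\le\Lambda(1+2/\Lambda)^tW_t$.*

(d) *$|\beta_t|\le\Lambda^{12}$ and $|X_t-\hat X_t|\le R\Lambda^{13}\sqrt{\ell_t}$.*

*Proof.* We use induction on $t$. The vectors $W=(W_1,\dots,W_{t-1})$ and $\hat w$ satisfy $\|W-\hat w\|_1\le3TL$. Lemma 3.2(a) and Taylor's formula give
$$|K(s,t)-p\,\partial_s\Phi_t(W)|\le2n^{-4/5}\quad(s\ge1),\qquad|S_t-pF_t|\le2.\tag{6}$$
At most $m+1$ processes are not ordinary, so regularity gives
$$|A_t-F_t|\le2\Lambda\sqrt{F_t+1},\qquad\text{and hence}\qquad F_t=O(A_t+\Lambda^2).\tag{7}$$
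By (5), $\ell_s\le2W_s+O(\Lambda^2)$. Lemma 3.2(c) and (6) therefore give
$$\sum_{1\le s<t}K(s,t)^2\ell_s=O(F_t+\Lambda^3).\tag{8}$$

*Part (a).* By induction, $|\hat X_s-V_s|$ is $O(\varepsilon L)$ for small $s$, and at most $2L^{1/4}\sqrt{\ell_s}$ for large $s$. Using (8),
$$|\hat S_t-S_t|=O\Big(T\varepsilon L+TL^{1/4}\sqrt{F_t+\Lambda^3}\Big).$$
Combine this with (6), (7), the inequality $\sqrt x\le(x+L)/\sqrt L$, and $L^{-1/4}\le\varepsilon$. We get
$$|\hat S_t-pA_t|=O(T\varepsilon(A_t+L)).$$
Thus $pA_t\le(1+o(1))L$ if $t$ is small, and $A_t=(1+O(T\varepsilon))\bar A_t$ if $t$ is large. With (5) and (7), this gives the size bounds.

For small $t$ we have $\Phi_t(\hat w)\le F_t+3fTL\le n^{1/5}$. By Lemma 3.2(a), every negative value of $K(s,t)$ was therefore replaced by zero. Profiles are nonnegative by definition, so the bounds on $\lambda_u(t)$ follow.

*Part (b).* Equations (6) and (7) give $|D_t|=O(\Lambda^2\sqrt{\ell_t})$. The claims about $W_t$ then follow from (5). The last claim follows from (8) and (a).

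*Part (c).* If $t$ is large, then $d_t=x_t=X_t$, and (2) gives
$$x_t=y_t+(\hat S_t-p\bar A_t)+\sum_{1\le s<t}K(s,t)(X_s-\hat X_s).$$
By (b) and the induction hypothesis, $|x_t|=O(TR\Lambda^{13}\sqrt{\ell_t})$. Hence $|x_t|\le L^{1/4}\sqrt{\ell_t}\le\theta\ell_t$.

Now let $t$ be small, so that $|x_t|\le\theta\Lambda\sqrt{\ell_t}$. The profile of a light round $u$ vanishes after $u$, because $f\ell_u<H$. For every other $u<t$, we compare $\ell_uK(u,t)$ with a term of $S_t$:

- If $u$ is heavy or $u=0$, it is at most $2K(u,t)V_u$.
- If $u$ is large, it is at most $2W_uK(u,t)\le\Lambda K(0,t)V_0$, by Lemma 3.2(b).

The induction hypothesis bounds the remaining terms of $\ell_u\kappa_u(t)$ by the terms of $S_t$ with index greater than $u$. We obtain
$$\ell_u\kappa_u(t)\le\Lambda(1+2/\Lambda)^{t-1}S_t\le2\Lambda S_t.$$
If $t$ is light, then $S_t\le3\Lambda^8$, so this is less than $H$ and $g_u(t)=0$. If $t$ is heavy, then (b) gives $S_t\le(1+2/\Lambda)W_t$ and $S_t\le3\ell_t$. The first inequality proves the claimed bound on $g_u(t)$. The second gives
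$$|d_t|\le\theta\Lambda\ell_t+T\cdot\theta\Lambda\cdot6\Lambda\ell_t\le\varepsilon\ell_t.$$

*Part (d).* For large $t$, the bound on $\beta_t$ follows from (b). For small $t$, the identity $S_t=\sum_{u<t}\alpha_u\kappa_u(t)$ gives
$$\alpha_t=W_t-S_t+\sum_{u<t}\alpha_u\lambda_u(t).\tag{9}$$
We first show that $|\alpha_s|\le2V_s$ for all $s\le t$. If $s$ is not heavy, then $\alpha_s=V_s$ by (c), and we set $\bar\alpha_s=V_s$. If $s$ is heavy, set
$$\bar\alpha_s=|W_s-S_s|+\sum_{u<s}\bar\alpha_u\lambda_u(s).$$
Let $\bar V_s=\sum_{u\le s}\bar\alpha_ug_u(s)$. Then $|\alpha_s|\le\bar\alpha_s\le\bar V_s$.

We have $\bar V_s=V_s$ unless $s$ is heavy. For heavy $s$,
$$\bar V_s=|W_s-S_s|+\sum_{u<s}K(u,s)\bar V_u,\qquad |W_s-S_s|\le2V_s/\Lambda.$$
Induction on $s$ gives $\bar V_s\le(1+4/\Lambda)^sV_s\le2V_s$, as claimed.

By (5), $V_u=O(\Lambda\ell_u)$. Thus (9) gives $|\alpha_t|\le\Lambda^3\sqrt{\ell_t}+O(T\Lambda H)$, and so $|\beta_t|\le\Lambda^{12}$. The bound on $X_t-\hat X_t$ follows from (3). ∎

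We next show that the skeleton guesses the rumor almost whenever the algorithm succeeds.

**Lemma 3.6.** *With probability at least $2/3-o(1)$, the run is good and $\hat M=M$.*

*Proof.* Let $d'_t=0$ for light $t$. Otherwise let $d'_t$ be $d_t$ rounded toward zero to a multiple of $1/n$. While the run is good, $d'$ is admissible by Lemma 3.5, and $|d_t-d'_t|\le\Lambda^{-9}$. We correct each round by $d'_t$ using fresh randomness. The skeleton never sees these corrections, so Lemma 3.3 applies conditionally on the skeleton.

Let $U_t$ and $J_t$ be the variables $U$ and $J$ for the test $a_t$. Outside an event of probability $o(1)$, the lists are regular, (5) holds, and the following hold as long as the run is good.

- The source is untouched, and so are the senders and receivers of the first $m+1$ messages of the core. The failure probability is at most $(2m+3)\varepsilon\Lambda$.
- At most $n/10$ processes are touched. The failure probability is $O(\varepsilon\Lambda)$.
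- $U_t\le\Lambda^{-6}\ell_t$ for all $t$. This follows from $\mathbb EU_t=O(\Lambda^{-13}\ell_t)$ and Markov's inequality.
- $U=0$ for every push or answer test whose sum over the core histories is at most $2m+1$. For such a test, Lemma 3.3(a) gives $F=O(\Lambda^2)$, so $\mathbb EU=O(\Lambda^{-13})$.

We couple a real execution to the corrected core, step by step. We maintain that the real histories are the corrected histories, and that both executions exchange the same messages between the same processes. Untouched processes then have the same view in both executions, and touched processes are ordinary in both.

If the core sends an $(m+1)$st message, the senders of its first $m+1$ messages are untouched. The real execution then also exceeds $m$ messages, and we stop. Until then, the last item above ensures that no touched process sends a message in either execution. In particular, pushes can be routed identically.

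*The number of balls.* In round $t$, the real execution places $A_t^*=A_t+J_t$ requests and delivers $\mathrm{Bin}(A_t^*,p)$ balls. We condition on the past and on $\gamma_t$. The estimates on $A_t$, $J_t$ and $d_t$ below depend neither on $W_t$ nor on the lists of rounds $t$ and later.

Recall that $\mathrm{Bin}(a,q)$ is within total variation distance $q$ of the Poisson law with mean $aq$. The corrected number of balls is therefore within distance $2\varepsilon+\Lambda^{-2}$ of $\mathrm{Bin}(\bar A_t,p)+j$, where $j$ is an independent Poisson variable with mean $|d'_t|$, multiplied by the sign of $d'_t$. We have
$$\mathbb E|j-d_t|\le\sqrt{\varepsilon\ell_t}+\Lambda^{-9}.\tag{10}$$
By Definition 3.4,
$$d_t-p(A_t-\bar A_t)-\sum_{s<t}K(s,t)d_s=\theta\sqrt{\ell_t}\,\gamma_t-\mathbf 1_{t\text{ small}}\sum_{u<t}x_u\lambda_u(t).\tag{11}$$
The right side is $O(\Lambda^{-8}\sqrt{\ell_t})$, since $|x_u|\lambda_u(t)\le\theta\Lambda H$. We also claim that, averaging over the earlier corrections,
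$$\mathbb E\Big|pJ_t-\sum_{s<t}K(s,t)d_s\Big|=O(\Lambda^{-6}\sqrt{\ell_t}).\tag{12}$$
Indeed, each of the following replacements has an error within this bound.

1. Replace $J_t$ by $\Phi_t(W+d')-\Phi_t(W)$, using Lemma 3.3(c).
2. Replace this difference by $\sum_sd'_s\partial_s\Phi_t(W)$, using Lemma 3.2(d). Here $\chi=O(TL)$ by Lemma 3.5.
3. Replace $p\,\partial_s\Phi_t(W)$ by $K(s,t)$, using (6) and $|d_s|=O(n^{1/2+1/40})$.
4. Replace $d'$ by $d$, at a cost of at most $fT\Lambda^{-9}$.

Equations (10)–(12) give $\mathbb E|j-p(A_t^*-\bar A_t)|=O(\Lambda^{-6}\sqrt{\ell_t})$. Outside the excluded events, $|A_t^*-\bar A_t|\le2\Lambda^{-6}\ell_t$, and so $\min(A_t^*,\bar A_t)+1=\Omega(\ell_t)$. By Lemma 3.1, a maximal coupling of the two counts fails in round $t$ with probability $O(\Lambda^{-2})$.

Given their number, the corrected balls have independent uniform destinations. We use the same destinations in the real execution.

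*The answers.* The same processes now send the same answers, at most $m$ of them. In the real execution, the answered requests form a uniform sample without replacement from the $A_t^*$ requests, by symmetry. Callers learn nothing else about which requests succeeded.

If $U_t=0$, both executions sample from the same set. Otherwise $\ell_t\ge\Lambda^6$, and each sample contains a request of a previously touched process with probability $O(mU_t/\ell_t)=O(m\Lambda^{-6})$. Conditioned on avoiding these requests, the two samples have the same law. They can thus be coupled to agree except with probability $O(m\Lambda^{-6})$.

Over all rounds, the coupling fails with probability $o(1)$. Suppose it does not fail and the real execution succeeds. Then the run is good. Moreover, all but $n/10+m+1+3TL<n/2$ processes are ordinary, are untouched, and receive no ball in a small round. These processes have the histories $h_v(\hat w)$ and output $M$. Hence $\hat M=M$. ∎

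It remains to show that the published data say little about $M$.

**Lemma 3.7.** *There is a constant $C$ such that every good run has at most $r=\lfloor CT/\ln n\rfloor$ checkpoints.*

*Proof.* For light $t$, equation (1) reads $X_t=y_t$. For heavy $t$, applying (1) to $t$ and to all earlier rounds gives
$$X_t=\sum_{s<t}K(s,t)X_s-\sum_{u<t\text{ large}}\lambda_u(t)X_u+y_t-\sum_{u<t\text{ small}}\lambda_u(t)y_u-\lambda_0(t).$$
For large $t$ we have (2). All three are identities in the formal variables $y_u$.

Let $Z(t,u)=z_t(u)/\sqrt{\ell_t}$ for $1\le t,u\le T$. Divide the identity for round $t$ by $\sqrt{\ell_t}$ and compare the coefficients of $\beta$. This gives $Z=BZ+Q$, where the entries of $Q$ have absolute value at most $H$ and $B$ is strictly lower triangular. Row $t$ of $B$ is zero if $t$ is light. Otherwise
$$B(t,s)=\big(K(s,t)-\mathbf 1_{t\text{ heavy},\,s\text{ large}}\,\lambda_s(t)\big)\sqrt{\ell_s/\ell_t}.$$
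The term involving $\lambda_s(t)$ contributes at most $H\sqrt{2/L}\le1/T$ to an entry. By Lemma 3.5(b), all rows of $I-B$ therefore have Euclidean norm at most a constant $C_0\ge1$.

Since $\det(I-B)=1$, Jacobi's identity shows that each minor of $(I-B)^{-1}$ equals, up to sign, a complementary minor of $I-B$. By Hadamard's inequality, its absolute value is at most $C_0^T$. The Cauchy–Binet formula then bounds every $k\times k$ minor of $Z=(I-B)^{-1}Q$ by
$$\binom Tk\,C_0^T\,k!\,H^k\le C_0^T(TH)^k.$$
If there are $k$ checkpoints, then (4) and the checkpoint rule exhibit a minor of $Z$ of absolute value at least $R^k$. Since $R/(TH)\ge n^{1/100}$, we get $k=O(T/\ln n)$. ∎

**Lemma 3.8.** *The probability that the run is good and $\hat M=M$ is at most $2^{-b}\sum_{k=0}^r(2\Lambda^{35})^k$.*

*Proof.* Fix $\Xi$. The published data consist of a *pattern* $(t_j,u_j,\ell_{u_j})_{j\le k}$ and the *values* $\xi_j=X_{t_j}$. Good runs have at most $\Lambda^{2k}$ patterns of length $k$.

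First fix $M$ as well. The earlier values determine the core up to the next checkpoint, if there is one. They also determine its time $t_j$ and the vector $z_{t_j}$. Moreover,
$$\xi_j=(\text{a function of }\xi_1,\dots,\xi_{j-1})+\theta\langle z_{t_j},\gamma\rangle.$$
Given the earlier values, the component of $\gamma$ orthogonal to $z_{t_1},\dots,z_{t_{j-1}}$ is still standard Gaussian. The conditional density of $\xi_j$ is thus at most $1/(\theta\Delta_j)$, where $\Delta_j$ is the distance from $z_{t_j}$ to the span of these vectors.

The product $\Delta_1\cdots\Delta_k$ is the volume spanned by $z_{t_1},\dots,z_{t_k}$. It is at least the absolute value of any of their $k\times k$ minors. By (4), the values have joint density at most
$$\frac{1}{\theta^k\,\pi_1\cdots\pi_k}.\tag{13}$$

In a good run, (3) and Lemma 3.5(d) give $|\xi_j-\tilde X_{t_j}|\le\Lambda^{13}\pi_j$. For a fixed pattern, $\tilde X_{t_j}$ and $\pi_j$ are functions of $\xi_1,\dots,\xi_{j-1}$ that do not depend on $M$. Integrating (13) over these ranges, from $\xi_k$ down to $\xi_1$, gives at most $(2\Lambda^{13}/\theta)^k=(2\Lambda^{33})^k$.

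The pattern and the values determine $\hat M$, so each choice of them is correct for only one rumor. Summing over the patterns and averaging over the $2^b$ rumors proves the lemma. ∎

**Theorem 3.9.** *In the model of Section 1.1, if $1\le b\le n^c$ and $0\le m\le n^c$, then every $(T,m)$-algorithm satisfies*
$$T=\Omega\left(\ln n+\frac{b\ln n}{\ln(b+m+\ln n)}\right).$$

*Proof.* The claim is immediate if $T>b\ln n$. Otherwise, Lemmas 3.6 and 3.8 give
$$\left(\tfrac23-o(1)\right)2^b\le\sum_{k=0}^r(2\Lambda^{35})^k.$$
Since $b\ge1$, we must have $r\ge1$, and so $T=\Omega(\ln n)$. Taking logarithms gives $b=O(r\ln\Lambda)=O(T\ln\Lambda/\ln n)$. Finally, $\ln\Lambda=O(\ln(b+m+\ln n))$. ∎

## 4 The copy-and-fold algorithm is asymptotically optimal

We now match Theorem 3.9 when $b$ is at most polynomial in $\sigma=m+\ln n$. The algorithm spends its messages on informing a small group of processes. This group encodes $\Theta(\ln\sigma)$ bits in a ratio between two kinds of requests. The network amplifies the requests while preserving the ratio, and then extracts the bits one by one.

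Let $\nu$ be a sufficiently large integer constant depending on $\delta$, and let $\nu'=p\nu/4$. A *phase* has $2\nu$ rounds. A *red* process places one request in each of the first $\nu$ rounds, and a *blue* process does so in each of the last $\nu$ rounds. Other processes stay silent, and no request is answered. The arrival time of a ball reveals its color. The *share* of a phase is the fraction of its balls that are red.

Each process chooses its color for the next phase by one of two rules.

- *Copy.* If it received a ball, it picks one uniformly and takes its color.
- *Fold.* If it received at least 250 balls, it picks 250 of them uniformly without replacement. It becomes red if the red fraction of this sample lies in $[1/4,3/4]$, and blue otherwise.

A process with too few balls is silent in the next phase.

Let $G(x)=\mathbb P\big(\mathrm{Bin}(250,x)/250\in[1/4,3/4]\big)$. This function is 250-Lipschitz. By Chebyshev's inequality, $G(0.1),G(0.9)\le0.1$ and $G(0.4),G(0.6)\ge0.9$. Hence the image under $G$ of each of the intervals
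$$I_0=[0.1,0.4],\qquad I_1=[0.6,0.9]$$
contains both intervals. Choosing preimages backwards, we find for any bits $c_1,\dots,c_q$ a number $x$ whose iterates satisfy
$$G^{i-1}(x)\in I_{c_i}\qquad(1\le i\le q).\tag{14}$$

**Lemma 4.1.** *Suppose that $N\le\nu n$ balls with share $x$ reach independent uniform processes. Suppose that the processes copy, or that they fold and $N\ge\nu'n$. Except with probability $O(e^{-\Omega(N^{1/3})})$, the next phase has at least $\nu'\min(N,n)$ balls, and its share is within $O(N^{-1/3})$ of $x$ or $G(x)$, respectively.*

*Proof.* Let $a$ be the number of processes that take a color. Under either rule, $\mathbb Ea\ge(1-1/e)\min(N,n)$ when $\nu$ is large. By the bounded differences inequality, $a\ge\min(N,n)/2$ except with probability $e^{-\Omega(N)}$. In that case $a=\Theta(N)$.

Condition on the number of balls at each process. The balls that the processes pick then form a uniform sample without replacement from all $N$ balls. The expected red fraction among the $a$ processes is therefore $x$ or $G(x)+O(1/N)$, respectively. Exposing the color of one picked ball changes the conditional expectation of the number of red processes by at most 2, since exchanging two balls affects at most two processes. By Azuma's inequality, the red fraction is within $N^{-1/3}$ of its mean, except with the stated probability.

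Each of these processes places $\nu$ requests. Hoeffding's inequality for the successful requests of each color completes the proof. ∎

**Theorem 4.2.** *In the model of Section 1.1, let $0\le m\le n^c$, $\ \sigma=m+\ln n$ and $b\le\sigma^{O(1)}$. There is an algorithm with one call per process and round that sends at most $m$ messages, each a copy of the rumor, and disseminates the rumor in*
$$O\left(\ln n+\frac{b\ln n}{\ln\sigma}\right)$$
*rounds. It fails with probability at most $O(1/n)+\exp(-\sigma^{\Omega(1)})$.*

*Proof.* *Informing a group.* Let $g=\lfloor\frac12\log_\nu m\rfloor$ if $m\ge\ln^3n$, and $g=0$ otherwise. We run $g$ stages. In the first, the source pushes the rumor $\nu\lceil\ln n\rceil$ times. In each later stage, every process reached in the previous stage pushes it $\nu$ times. If $g>0$, this takes $O(\ln n)$ rounds and at most $2\nu^g\lceil\ln n\rceil\le m$ messages.

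Each push reaches a new process with conditional probability at least $p/2$. By Chernoff bounds, stage $i$ reaches at least $2^i\ln n$ processes for every $i\le g$, except with probability $O(1/n)$. Set
$$\sigma_0=2^g\ln n=\sigma^{\Theta(1)},\qquad q=\left\lfloor\tfrac14\log_{250}\sigma_0\right\rfloor,\qquad s=\lceil(\ln n)/q\rceil.$$

*Encoding.* By the Gilbert–Varshamov bound, there is a binary code with $2^b$ words and relative distance at least $1/4$ whose length is $O(b+q)$ and a multiple of $q$. The informed processes encode the rumor and split the codeword into $O(1+b/q)$ blocks of $q$ bits.

*Sending a block.* The informed processes all compute the same $x$ satisfying (14) for the block. Each of them places $\lceil\ln n\rceil$ requests, one in each pair of consecutive rounds. It uses the first round of the pair, which stands for red, with probability $x$. Otherwise it uses the second, which stands for blue. Except with probability $e^{-\Omega(\sigma_0^{1/3})}$, this delivers at least $p\sigma_0/2$ balls, with share $x\pm\sigma_0^{-1/3}$.

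All processes then copy for $\lceil\log_2n\rceil+1$ phases. By Lemma 4.1, the number of balls grows geometrically until it is at least $\nu'n$, and it stays that large. The errors in the share add up to $O(\sigma_0^{-1/3}+n^{-1/3}\ln n)=O(\sigma_0^{-1/3})$.

Next come $q$ groups of $s$ *reading phases*. Processes copy within a group and fold between groups. Each group adds $O(n^{-1/3}\ln n)$ to the error, and each fold multiplies the error by at most 250. Throughout group $i$, the share is therefore within $O(250^q\sigma_0^{-1/3})=o(1)$ of $G^{i-1}(x)$.

Call a reading phase of group $i$ *proper* if it has at least $\nu'n$ balls, and its share is at most $0.45$ when $c_i=0$ and at least $0.55$ when $c_i=1$. Each block takes $O(\ln n)$ rounds. All reading phases of all blocks are proper except with probability
$$O(b\ln n)\,e^{-\Omega(\sigma_0^{1/3})}=\exp(-\sigma^{\Omega(1)}).$$

*Decoding.* In each reading phase, a process records 1 if most of its balls are red, and 0 otherwise. It obtains a noisy version of the codeword in which each bit is repeated $s$ times. This repeated code has some length $N_0\ge\ln n$ and relative distance at least $1/4$. The process outputs the rumor whose repeated codeword is nearest.

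Given the past and the numbers of red and blue balls of a proper phase, the recorded bit is wrong with probability at most $\zeta$, where $\zeta\to0$ as $\nu\to\infty$. The probability that a given process errs in at least $N_0/8$ proper phases is thus at most $2^{N_0}\zeta^{N_0/8}$. For large $\nu$, this is at most $n^{-2}$. A union bound over the processes completes the proof. ∎

When $b\le\sigma^{O(1)}$, we have $\ln(b+m+\ln n)=\Theta(\ln\sigma)$. Theorems 3.9 and 4.2 therefore match wherever both apply.

## 5 Handling long rumors and short messages

For long rumors, it is enough to count histories.

**Lemma 5.1.** *If $b=\omega(T)$, every $(T,m)$-algorithm has $m\ge n-o(n)$.*

*Proof.* Let the rumor be uniform, and fix the coins as in Section 3. Choose an integer $k\to\infty$ with $(e(k+1))^T\le2^{b/2}$. At most $fn/k$ processes receive more than $kT$ balls.

There are $\binom{kT+T}{T}\le2^{b/2}$ histories with at most $kT$ balls. On these histories, each ordinary process has a fixed set of at most $2^{b/2}$ possible outputs. By Markov's inequality, with probability at least $1/2$ the rumor belongs to at most $2n2^{-b/2}$ of these sets. This event intersects the success event, so
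$$m\ge n-1-fn/k-2n2^{-b/2}=n-o(n).$$
∎

We can now say how far the regular pull algorithm of [4] can be improved.

**Corollary 5.2.** *In the model of Section 1.1, the following hold for algorithms running in $O(\ln n)$ rounds.*

(a) *If $b=O(\ln\ln n)$, the rumor can be disseminated without messages, with probability $1-o(1)$.*

(b) *If $b=\omega(\ln\ln n)$ and $b=O(\ln n)$, every algorithm needs $2^{\Omega(b)}$ messages. Conversely, for every fixed $\eta>0$, some algorithm sends at most $2^{\eta b}$ messages and succeeds with probability $1-O(1/n)$.*

(c) *If $b=\omega(\ln n)$, every algorithm needs $n-o(n)$ messages, and $n-1$ messages suffice.*

*Proof.* Part (a) is Theorem 4.2 with $m=0$.

For the lower bound in (b), either $m>n^c=2^{\Omega(b)}$, or Theorem 3.9 gives $\ln(b+m+\ln n)=\Omega(b)$. In the second case $m=2^{\Omega(b)}$, because $b+\ln n=2^{o(b)}$. For the upper bound, apply Theorem 4.2 with $m=\lfloor\min(2^{\eta b},n^c)\rfloor$. This value exceeds every fixed power of $\ln n$, so the failure probability is $O(1/n)$.

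Part (c) combines Lemma 5.1 with the regular pull algorithm of [4], which tolerates failed calls and sends one message to each non-source process. ∎

Finally, consider the *lossy anonymous push model* with $w$-bit words. In each round, every process may push one word to a uniformly random process. Each word is lost independently and silently with constant probability $0<\delta<1$, and a receiver sees the multiset of words that reach it. The total number of words is not limited.

**Corollary 5.3.** *Let $b\le(\ln n)^{O(1)}$. In the lossy anonymous push model, spreading a $b$-bit rumor with probability at least $2/3$ requires $\Omega(2^{-w}\,b\ln n/\ln\ln n)$ rounds. For constant $w$, the optimal number of rounds is*
$$\Theta\left(\ln n+\frac{b\ln n}{\ln\ln n}\right).$$

*Proof.* One round of this model can be simulated by $2^w$ rounds of unanswered requests, one round for each possible word. Theorem 3.9 with $m=0$ gives the lower bounds. For the upper bound, run the algorithm of Theorem 4.2 with $m=0$, replacing each request by a push of a fixed word. ∎

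In particular, spreading $\Theta(\ln n)$ bits in $O(\ln n)$ rounds in this model requires words of at least $(1-o(1))\log_2\ln n$ bits.
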